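# Ineffective features are hard to detect even when the regression function is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider testing whether the deletion of one of $d$ features leaves the Bayes error probability unchanged. Györfi and Walk proposed a test with threshold of order $n^{-(1+\alpha)/(d+2)}\ln n$. They assume a Lipschitz regression function, a margin exponent $0<\alpha\le1$, and a density bounded below on its bounded support. We show that these conditions alone admit no consistent test. We then also bound the total variation of the density. For $d\ge3$ and suitable fixed constants in the conditions, an increase of the Bayes error of the size of their threshold is uniformly detectable if and only if $\alpha\le 2/d$. For $\alpha>2/d$ the minimax separation rate is exactly $(n\ln n)^{-1/d}$. The lower bound holds for one known regression function and noiseless labels. It uses densities with no common upper bound. With such a bound we prove the weaker lower bound $n^{-1/(d-1)}$.

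AMS Classification: 62G10, 62C20.

Key words and phrases: classification, Bayes error probability, dimension reduction, minimax testing, signed mixtures

## 1 The testing problem and the support of the observation

A feature is ineffective for classification if it can be deleted without raising the Bayes error probability. Györfi and Walk [7] test this by comparing two estimates of the Bayes error, with a threshold determined by the regularity of the regression function. This paper concerns a difficulty that remains when the regression function is known: two classes can be far apart and still have finely interlaced projections.

Let $X=(\hat X,X^{(d)})$ take values in $[0,1]^d$, with distribution $\mu$ and density $f$, and put $m=d-1$. The label $Y$ is $\pm1$ valued, with regression function $D(x)=\mathbb E\{Y\mid X=x\}\in[-1,1]$. Let $L^*$ and $\hat L^*$ be the Bayes error probabilities based on $X$ and on $\hat X$. Put
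$$D^\pm=\max(\pm D,0),\qquad a_\pm(\hat x)=\int D^\pm(\hat x,t)f(\hat x,t)\,dt .$$
Since $1-2L^*=\int(a_++a_-)$ and $1-2\hat L^*=\int|a_+-a_-|$, we have
$$\Delta:=\hat L^*-L^*=\int\min(a_+,a_-).\tag{1}$$
The null hypothesis is $\Delta=0$. The first three of the following conditions are those of the partitioning test in [7].

- The *Lipschitz condition*:
$$|D(x)-D(z)|\le C\|x-z\|.\tag{2}$$
- The *margin condition*, with $0<\alpha\le 1$:
$$\mathbb E\{\mathbb I_{\{|D(X)|\le t\}}|D(X)|\}\le c^*t^{1+\alpha},\qquad 0<t\le1.\tag{3}$$
- The *strong density condition*:
$$f(x)\ge f_{\min}>0\quad\text{whenever } f(x)>0.\tag{4}$$
- The *variation condition*, with $0<\gamma\le1$:
$$\int_{\mathbb R^d}|f(x+v)-f(x)|\,dx\le C_f\|v\|^\gamma,\qquad v\in\mathbb R^d.\tag{5}$$

Condition (4) forces $f$ to jump, which is why smoothness is measured in $L_1$. For $\gamma=1$, (5) bounds the total variation of $f$.

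With cell size $n^{-1/(d+2)}$, the threshold in [7] has the order
$$a_n=n^{-(1+\alpha)/(d+2)}\ln n .$$
It rests on Corollary 1 of [7], whose proof applies (2) and (3) also to $\mathbb E\{Y\mid\hat X\}$. That function need not be Lipschitz. Theorem 1 below shows that no test is consistent under (2)–(4) alone, so a further assumption, such as (5), is necessary.

Fix $C\ge4$, $c^*\ge1$, $0<f_{\min}\le1$ and $C_f\ge10\sqrt d$. Let $\mathcal F$ be the class of distributions satisfying (2)–(5). Put $I_-=[0,1/4]$ and $I_+=[3/4,1]$. Let $D_0(x)$ equal $\pm1$ for $x^{(d)}\in I_\pm$ and be linear in $x^{(d)}$ in between. Let $\mathcal F_0$ consist of the members of $\mathcal F$ with $D=D_0$ and $X^{(d)}\in I_-\cup I_+$ a.s. In $\mathcal F_0$ the Bayes decision is known and $L^*=0$. The only question is whether the two class distributions of $\hat X$ are mutually singular.

For a class $\mathcal G$ put
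$$R_n(\rho,\mathcal G)=\inf\Big(\sup_{\mathcal G,\ \Delta=0}\mathbb P\{\text{reject}\}+\sup_{\mathcal G,\ \Delta\ge\rho}\mathbb P\{\text{accept}\}\Big),$$
where the infimum is over all randomized tests based on $n$ i.i.d. copies of $(X,Y)$. A sequence $r_n$ is the *separation rate* if $R_n(\rho_n,\mathcal G)\to1$ whenever $\rho_n=o(r_n)$, and $R_n(cr_n,\mathcal G)\to0$ for some constant $c$.

Our main result is that, for $d\ge3$,
$$r_n=(n\ln n)^{-\gamma/(m+\gamma)}\tag{6}$$
is the separation rate over $\mathcal F_0$. It is also the separation rate over $\mathcal F$ if $\gamma/(m+\gamma)<(1+\alpha)/(d+2)$. Section 3 gives the lower bound and Section 5 gives the test. Section 4 proves a weaker lower bound for densities that are also bounded above.

Györfi, Linder and Walk [6] construct consistent tests of $\Delta=0$ with a dimension-free threshold, under other conditions on the distribution. Such pointwise consistency does not determine a separation rate. Without regularity assumptions, the Bayes error cannot be estimated at any rate (Antos, Devroye and Györfi [1]). For the stronger hypothesis of conditional independence, impossibility theorems are due to Shah and Peters [12], Boeken et al. [3] and Sutherland [13]. Neykov, Balakrishnan and Wasserman [11] give minimax rates for that hypothesis under smoothness.

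The replacement of $n$ by $n\ln n$ is familiar from the *estimation* of nonsmooth functionals by polynomial approximation and moment matching. See Lepski, Nemirovski and Spokoiny [10], Valiant and Valiant [14], and Wu and Yang [15]. Closest to (6) are the results of Jiao, Han and Weissman [9] on the $L_1$ distance and of Han et al. [8] on differential entropy. We borrow these ideas.

Those lower bounds do not yield a prior with $\Delta$ exactly zero. The obvious way to obtain one is to give each small cube a random class. This is noticed once pairs of observations share cubes, and it gives only the order $n^{-2\gamma/(m+2\gamma)}$. The new step is a recursion of signed mixtures. It moves the overlap into ever rarer and smaller cubes while keeping the variation of $f$ bounded.

Constants in $O(\cdot)$ depend only on $d,\alpha,\gamma$ and the constants in (2)–(5). Lebesgue measure is denoted by $\lambda$, and $S_{x,r}$ is the ball with center $x$ and radius $r$.

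## 2 No consistent test without the variation condition

The first example has a bounded density and a support that is regular in the sense of Audibert and Tsybakov [2]. The argument is a standard diagonal one (cf. Devroye and Lugosi [5], and [1]).

**Theorem 1.** *Let $d\ge2$. There is a family of distributions satisfying (2)–(4), with $D=D_0$, $L^*=0$, $f\in\{0,2,4\}$ and*
$$\mu(S_{x,r})\ge c_dr^d\quad\text{for } x\in\operatorname{supp}\mu,\ 0<r\le1,\tag{7}$$
*where $c_d>0$, that has the following property. If the rejection probability of a sequence of tests tends to one for every member with $\Delta>0$, then its upper limit is one for some member with $\Delta=0$.*

*Proof.* Consider functions $\sigma:(0,1]\to\{-1,0,1\}$ of the following kind. On each block $J_l=(2^{-l},2^{1-l}]$, $l\ge1$, either $\sigma=0$ or the block is cut into finitely many equal intervals, called tiles. On each tile, $\sigma$ is $1$ on one half and $-1$ on the other.

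Let $\hat X$ be uniform on $[0,1]^m$ and let $\mathbb E\{Y\mid\hat X\}=\sigma(X^{(1)})$. Given $(\hat X,Y)$, let $X^{(d)}$ be uniform on $I_Y$. Then $D=D_0$, $L^*=0$, $f\in\{0,2,4\}$ and $\Delta=\lambda\{\sigma=0\}/2$.

By symmetry and the product structure, (7) follows if $B=\{\sigma\ge0\}$ satisfies $\lambda(B\cap[t-r,t+r])\ge r/16$ for $t\in\bar B$ and $0<r\le1$. If $r\ge t$, the interval contains whole blocks of total length at least $r/2$, which suffices. If $r<t$, choose a block $J_l$ with $t\in\overline{B\cap J_l}$. It meets $[t-r,t+r]$ in length at least $r/2$, which settles the case $\sigma=0$ on $J_l$. If its tiles have length at least $r/8$, the half tile at $t$ contributes at least $r/16$. Otherwise the interval contains whole tiles of total length at least $r/4$.

Let $\sigma_0$ have one tile in every block, and put $n_0=1$, $l_0=0$. Given a nowhere vanishing $\sigma_{j-1}$, choose $l_j>l_{j-1}$ with $n_{j-1}2^{1-l_j}\le1/j$. Let $\sigma'$ be $\sigma_{j-1}$ changed to zero on $J_{l_j}$. By assumption, the test rejects under $\sigma'$ with probability at least $1-1/j$ at some sample size $n_j>n_{j-1}$.

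Cut $J_{l_j}$ into $jn_j^2$ tiles and orient them by independent fair coins. With probability at least $1-1/j$, no two of the $n_j$ observations share such a tile. On this event the sample has the same law as under $\sigma'$. Hence some orientation gives a nowhere vanishing $\sigma_j$ with rejection probability at least $1-2/j$ at size $n_j$.

The limit $\sigma$ of the $\sigma_j$ belongs to the family and has $\Delta=0$. It differs from $\sigma_j$ only on $(0,2^{1-l_{j+1}}]$. So its rejection probability at size $n_j$ is at least $1-3/j$. □

## 3 A lower bound based on signed mixtures

A *configuration* over a cube $Q\subset[0,1]^m$ is a finite family of disjoint boxes, each contained in $Q\times I_+$ or in $Q\times I_-$ and each carrying a uniformly spread mass. We write $g$ both for the configuration and for the sum of the densities of its boxes. Its *cost* and *overlap* are
$$V(g)=\sum_{\text{boxes}}\frac{\text{mass}}{(\text{shortest side})^\gamma},\qquad \operatorname{ov}(g)=\int\min\Big(\int_{I_+}g\,dx^{(d)},\int_{I_-}g\,dx^{(d)}\Big)d\hat x .$$
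A box with mass $p$ and shortest side $\ell$ contributes at most $2p\min(1,\sqrt d\|v\|/\ell)$ to $\int|g(x+v)-g(x)|\,dx$. Therefore
$$\int|g(x+v)-g(x)|\,dx\le2\sqrt d\,V(g)\|v\|^\gamma.\tag{8}$$

Let $\Pi_g$ be the law of the Poisson process with intensity $2ng$. For a countably supported signed measure $\Gamma$ on configurations, put $\Pi_\Gamma=\int\Pi_g\,\Gamma(dg)$ and $V(\Gamma)=\int V\,d|\Gamma|$. The norm of a signed measure is the total mass of its absolute value.

**Lemma 1.** *Let $Q$ have side $h=h_n\to0$. Let $\Lambda$ be a probability measure and $\Gamma$ a signed measure, both countably supported on configurations over $Q$ whose boxes have density at least $2$. Assume that*

*(i) $\Gamma$ has total mass one, $\|\Gamma\|\le2$, and $\operatorname{ov}=0$ on its support;*

*(ii) $\Lambda\{\operatorname{ov}\ge ah^{m+\gamma}\}\ge a$ for a constant $a>0$;*

*(iii) $V(\Lambda)+V(\Gamma)\le Ah^m$ for a constant $A$;*

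*(iv) $\|\Pi_\Lambda-\Pi_\Gamma\|=o(h^m)$.*

*Then $R_n(\rho_n,\mathcal F_0)\to1$ whenever $\rho_n=o(h^\gamma)$. If all boxes have density at most $8$, the same holds over $\mathcal F_0\cap\{f\le8\}$.*

*Proof.* Take the Jordan decomposition $\Gamma=\Gamma^+-\Gamma^-$ and put $z=\|\Gamma^+\|=1+\|\Gamma^-\|\in[1,2]$. Then $\pi_0=\Gamma^+/z$ and $\pi_1=(\Lambda+\Gamma^-)/z$ are probability measures.

Fix $0<\theta<1/4$. For large $n$, place $N=\lfloor\theta h^{-m}\rfloor$ disjoint translates of $Q$ in $[0,1/2)\times[0,1]^{m-1}$. Under prior $i$, put independent configurations with law $\pi_i$ over them. Add the box $[1/2,1]\times[0,1]^{m-1}\times I_+$ with mass one. It has density $8$ and cost at most $4$. Call the whole configuration $g$, and let $f=g/\int g$ and $D=D_0$.

By Markov's inequality, with probability at least $1-A\theta$ the $N$ random configurations have total cost at most one. Their total mass is then also at most one. Hence $1\le\int g\le2$, and $f\ge1$ wherever $f>0$. By (8), the distribution belongs to $\mathcal F_0$. Under the last assumption of the lemma we also have $f\le8$.

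By (1), $\Delta=\operatorname{ov}(g)/\int g$, which is zero under prior 0. Under prior 1, with probability tending to one, at least $aN/4$ of the configurations have overlap at least $ah^{m+\gamma}$. Together with $\int g\le2$, this gives $\Delta\ge\rho_n$ for large $n$.

The laws of the Poisson process under the two priors differ in norm by at most $N\|\Pi_\Lambda-\Pi_\Gamma\|\to0$. Given $g$, the process consists of a Poisson number, with mean at least $2n$, of i.i.d. points with density $f$. The points determine their labels. With probability tending to one, any test can therefore be applied to $n$ of them, chosen at random. Thus $R_n\ge1-2A\theta-o(1)$. Let $\theta\to0$. □

**Theorem 2.** *If $d\ge3$ and $\rho_n=o(r_n)$, then $R_n(\rho_n,\mathcal F_0)\to1$.*

Put $\epsilon=1/(2\ln n)$ and $z_k=k-1/2$ for $k\ge1$. The proof uses a variant of the cardinal sampling series, obtained by the classical contour argument.

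**Lemma 2.** *Let $n\ge3$ and $0<s\le1/4$. There are real numbers $w_k(s)$ with $|w_k(s)|\le s^4z_k^{-6}$ such that every function*
$$\Psi(z)=e^{-\epsilon z^2}\sum_{j\ge2}\beta_j\frac{(\epsilon z^2)^j}{j!},\qquad|\beta_j|\le2,$$
*satisfies $|\Psi(s)-\sum_kw_k(s)\Psi(z_k)|\le2s^4/n$.*

*Proof.* Put
$$w_k(s)=\frac{2s^5\cos\pi s}{\pi\sin s}\cdot\frac{(-1)^{k-1}\sin z_k}{z_k^4(z_k^2-s^2)} .$$
The bound on $w_k$ follows from $s/\sin s\le1.02$ and $z_k^2-s^2\ge3z_k^2/4$. The function
$$\Phi(z)=\frac{\Psi(z)\sin z}{z^4(z^2-s^2)\cos\pi z}$$
is odd and has no pole at $0$. Its residues at $\pm s$ and at the points $\pm z_k$ add up to
$$\Sigma=\frac{\sin s}{s^5\cos\pi s}\Big(\Psi(s)-\sum_kw_k(s)\Psi(z_k)\Big).$$

Integrate $\Phi$ around the rectangle $|\operatorname{Re}z|\le L$, $|\operatorname{Im}z|\le\ln n$, and let the integer $L$ tend to infinity. For $z=x+iy$ we have $|\Psi(z)|\le2e^{2\epsilon y^2}\le2n$. On the vertical sides $|\cos\pi z|\ge1$, so their contribution tends to zero. On the horizontal sides,
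$$\Big|\frac{\sin z}{\cos\pi z}\Big|\le\frac{e^{|y|}}{\sinh\pi|y|}\le\frac2{n^2},\qquad|z^4(z^2-s^2)|\ge\frac{15}{16}(1+x^2)^3 .$$
Since $\int(1+x^2)^{-3}dx=3\pi/8$, we get $|\Sigma|\le1.6/n$, and the lemma follows. □

*Proof of Theorem 2.* Put $\eta=1/100$ and define $h$ by
$$\frac{\epsilon\eta^2}{4n}=2h^{m+\gamma}.\tag{9}$$
Then $h^\gamma$ is a constant multiple of $r_n$, and $h\le1/4$ for large $n$.

Let $Q$ be a cube of side $\ell\le h$ and let $s>0$. Let $\mathsf M(Q,s)$ be the point mass at the *mixed* configuration, which gives mass $\epsilon s^2/(4n)$ to each of $Q\times[0,h]$ and $Q\times[1-h,1]$. Let $\mathsf P(Q,s)$ be the law of the *pure* configuration, which gives mass $\epsilon s^2/(2n)$ to one of these two boxes, chosen by a fair coin. Both have cost
$$v(Q,s)=\frac{\epsilon s^2}{2n}\ell^{-\gamma}.$$

In both cases the number of points is Poisson with mean $\epsilon s^2$. Given that this number is $j$, the two conditional laws do not depend on $s$, and they coincide for $j\le1$. Put $G(s)=\Pi_{\mathsf M(Q,s)}-\Pi_{\mathsf P(Q,s)}$. Lemma 2 applies to $\int\varphi\,dG(s)$ for every measurable $|\varphi|\le1$, and so
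$$\Big\|G(s)-\sum_kw_k(s)G(z_k)\Big\|\le\frac{2s^4}n,\qquad0<s\le\eta.\tag{10}$$

Thus a light mixed cube can be exchanged for pure cubes and a small signed weight of heavier mixed cubes. We cut the heavier cubes into light ones and repeat. Put
$$b_k=\big\lceil(2z_k^2/\eta)^{2/m}\big\rceil,\qquad s_k=z_kb_k^{-m/2}.$$
Because $m\ge2$ and $z_k\ge1/2$,
$$s_k\le\eta,\qquad b_k^ms_k^4\le\eta^2/4,\qquad b_k^\gamma\le b_k\le4z_k^2/\eta.\tag{11}$$
Let $\mathcal Q_k$ be the partition of $Q$ into $b_k^m$ equal cubes. A Poisson process is independent on disjoint sets, so
$$\Pi_{\mathsf M(Q,z_k)}=\bigotimes_{Q'\in\mathcal Q_k}\Pi_{\mathsf M(Q',s_k)}.\tag{12}$$

For $0<s\le\eta$ define $\Gamma_0(Q,s)=\mathsf P(Q,s)$ and
$$\Gamma_{j+1}(Q,s)=\mathsf P(Q,s)+\sum_kw_k(s)\big(\Theta_{j,k}-\mathsf P(Q,z_k)\big),\qquad\Theta_{j,k}=\bigotimes_{Q'\in\mathcal Q_k}\Gamma_j(Q',s_k).$$
Here a tuple of configurations over the cubes $Q'$ is identified with their union. Every $\Gamma_j$ has total mass one and is supported on configurations with zero overlap. We claim that, with $e_j=4/n+2^{-j}$,
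$$\|\Gamma_j(Q,s)\|\le1+200s^4,\tag{13}$$
$$V(\Gamma_j(Q,s))\le2v(Q,s),\tag{14}$$
$$\|\Pi_{\mathsf M(Q,s)}-\Pi_{\Gamma_j(Q,s)}\|\le e_js^4.\tag{15}$$

For $j=0$ the first two are clear. The third holds because the probability of two or more points is at most $\epsilon^2s^4/2$. Assume the claims for $j$ and all $Q,s$. We use
$$\sum z_k^{-2}<5,\qquad\sum z_k^{-4}<17,\qquad\sum z_k^{-6}<65 .$$

By (11) and (13), any product of norms of factors of $\Theta_{j,k}$ is at most
$$\exp(200\,b_k^ms_k^4)\le e^{50\eta^2}\le2.\tag{16}$$
Hence $\|\Gamma_{j+1}(Q,s)\|\le1+3\cdot65s^4$, which gives (13).

Cost is additive over unions. By (11), (14) and (16),
$$V(\Theta_{j,k})\le2b_k^m\cdot2\,\frac{\epsilon s_k^2}{2n}\Big(\frac{\ell}{b_k}\Big)^{-\gamma}=4b_k^\gamma\frac{z_k^2}{s^2}v(Q,s)\le\frac{16z_k^4}{\eta s^2}v(Q,s).$$
Also $v(Q,z_k)=z_k^2s^{-2}v(Q,s)$. Therefore
$$V(\Gamma_{j+1}(Q,s))\le(1+80\eta+17\eta^2)\,v(Q,s),$$
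which gives (14).

Finally,
$$\Pi_{\mathsf M(Q,s)}-\Pi_{\Gamma_{j+1}(Q,s)}=G(s)-\sum_kw_k(s)G(z_k)+\sum_kw_k(s)\big(\Pi_{\mathsf M(Q,z_k)}-\Pi_{\Theta_{j,k}}\big).$$
Replace the factors in (12) one at a time. By (11), (15) and (16), the last bracket has norm at most $2b_k^me_js_k^4\le\eta^2e_j/2$. With (10), the whole expression has norm at most
$$(2/n+65\eta^2e_j/2)s^4\le e_{j+1}s^4 .$$
This completes the induction.

Now let $Q$ have side $h$, and take $\Lambda=\mathsf M(Q,\eta)$ and $\Gamma=\Gamma_n(Q,\eta)$. By (9), the boxes of $\Lambda$ have density $2h^{\gamma-1}\ge2$. Passing from $s$ to $z_k$, or from mixed to pure, increases the density, and the subdivision (12) preserves it. So all boxes occurring in $\Gamma$ have density at least $2$.

Condition (i) of Lemma 1 follows from (13). The overlap under $\Lambda$ is $2h^{m+\gamma}$, which gives (ii). By (9) and (14), $V(\Lambda)+V(\Gamma)\le12h^m$. By (15), $\|\Pi_\Lambda-\Pi_\Gamma\|\le5/n=o(h^m)$. Lemma 1 proves the theorem. □

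## 4 Densities bounded from above

The recursion uses the fact that (4) imposes no upper bound on $f$. With an upper bound, a single exchange step still gives an exponent close to that of (6) when $d$ is large.

**Theorem 3.** *If $d\ge3$ and $\rho_n=o(n^{-\gamma/(d-1)})$, then $R_n(\rho_n,\mathcal F_0\cap\{f\le8\})\to1$.*

*Proof.* Put
$$h=n^{-1/m},\quad u=h^\gamma,\quad\tau=h^{\gamma^2/m},\quad b=\lceil(\tau/u)^{1/\gamma}\rceil,\quad H=\lfloor1/(4h)\rfloor .$$
Then $\tau\to0$, $u/\tau\to0$ and $b^{-m}\le h^{m-\gamma}$. Let $Q$ have side $h$. Stack $H$ cubes of side $h$ in each of $Q\times I_+$ and $Q\times I_-$. For $0\le t\le1/2$ define three random configurations.

- Under $\mathsf M_t$, each of the $2H$ cubes is present independently with probability $t$, and has density $2$.
- Under $\mathsf P_t$, a fair coin selects one stack. Its cubes are present independently with probability $2t$, and have density $2$.
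- Under $\mathsf S_t$, draw from $\mathsf M_t$ and cut $Q$ into $b^m$ equal cubes. Over each of them an independent fair coin selects one stack. Double the density in the selected part and delete the other part.

The last two have zero overlap. The costs satisfy
$$V(\mathsf M_t)=V(\mathsf P_t)\le(t/u)h^m,\qquad V(\mathsf S_t)\le b^\gamma(t/u)h^m.\tag{17}$$

A cube that is present with probability $t$ has Poisson law $\Pi_0+t\xi$, where $\|\xi\|\le8nh^d=8h$. In the expansions of the products, the constant and linear terms for $\mathsf M_t$ and $\mathsf P_t$ agree. Hence
$$G_t:=\Pi_{\mathsf M_t}-\Pi_{\mathsf P_t}=\sum_{j\ge2}t^jG^{(j)},\qquad\|G^{(j)}\|\le2\cdot4^j/j!\,.$$
Fix an integer $J>m^2/\gamma^2$, and let $\ell_1,\dots,\ell_J$ be the Lagrange polynomials for the nodes $1,\dots,J$. Put
$$t_k=k\tau,\qquad w_k=(u/t_k)^2\ell_k(u/\tau)=O(u^2/\tau^2).$$
Then $u^j=\sum_kw_kt_k^j$ for $2\le j\le J+1$, so
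$$\Big\|G_u-\sum_kw_kG_{t_k}\Big\|=O(\tau^{J+2})=o(h^m).\tag{18}$$

Next we compare $\mathsf S_t$ with $\mathsf M_t$. A Poisson law with intensity measure $\nu$ of mass $\kappa$ is within $2\kappa^2$ in norm of $(1-\kappa)\Pi_0+\nu$, where $\nu$ is viewed as a measure on one-point sets. This approximation is affine in $\nu$. Condition on the set of present cubes, and let $N$ be their number. Over each of the $b^m$ small cubes, the two laws then differ by $O((hN/b^m)^2)$. For $t\ge h$ we have $\mathbb EN^2=O(t^2/h^2)$, and so
$$\|\Pi_{\mathsf M_t}-\Pi_{\mathsf S_t}\|=O(t^2b^{-m}).\tag{19}$$

Apply Lemma 1 with $\Lambda=\mathsf M_u$ and $\Gamma=\mathsf P_u+\sum_kw_k(\mathsf S_{t_k}-\mathsf P_{t_k})$. Condition (i) holds for large $n$. Condition (iii) follows from (17) and $b^\gamma=O(\tau/u)$. Condition (iv) follows from (18), (19) and $u^2b^{-m}\le h^{m+\gamma}$.

Under $\Lambda$ the overlap is $2h^d\min(N_+,N_-)$, where $N_\pm$ are independent binomial $(H,u)$ variables. For large $n$ we have $Hu\ge u/(5h)\ge1/5$. The Paley–Zygmund inequality gives $\mathbb P\{N_\pm\ge Hu/2\}\ge1/24$. Hence (ii) holds with $a=24^{-2}$. □

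## 5 A partitioning-based test

The test below uses $3n$ observations, which affects only constants. Put
$$1/b=\lceil(n/\ln n)^{1/(d+2)}\rceil,\qquad1/h=\lceil(n\ln n)^{1/(m+\gamma)}\rceil,\qquad K=\lceil(\ln n)/20\rceil .$$

The first $n$ observations give lower confidence bounds for $D^\pm$. Partition $[0,1]^d$ into cubes $A$ of side $b$. Let $N_A$ be the number of these observations in $A$, and let $\bar Y_A$ be their mean label. For $x\in A$ put
$$\delta(x)=C\sqrt d\,b+\sqrt{8\ln n/N_A},\qquad q^\pm(x)=\max(\pm\bar Y_A-\delta(x),0).$$
On empty cubes put $\delta=\infty$ and $q^\pm=0$.

Next take an independent Poisson$(n)$ number of further observations, and accept if this number exceeds $2n$. Give an observation at $x$ the mark $\pm$ with probability $q^\pm(x)$, and otherwise discard it. Partition $[0,1]^m$ into cubes $Q$ of side $h$. Let $N_Q^\pm$ count the marks $\pm$ in $Q\times[0,1]$.

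With the Chebyshev polynomial $\mathcal T_K$, define numbers $p_j$ by
$$P(t)=\frac{1-\mathcal T_K(1-t/K)}{Kt}=\sum_{j\ge0}p_j\frac{t^j}{j!}.$$
Thus $p_0=1$, and $p_j=0$ for $j\ge K$. The statistic is
$$T_n=\frac1n\sum_Q\psi(N_Q^+,N_Q^-),\qquad\psi(i,j)=\frac{ij}{i+j-1}(1-p_{i+j-1}),$$
with $\psi=0$ when $ij=0$. It estimates a discretized version of the nearest neighbor error functional of Cover and Hart [4], with a Chebyshev bias correction in the manner of [15].

**Theorem 4.** *Let $d\ge3$. There are constants $c_1,c_2$ such that the test rejecting for $T_n>c_1r_n$ has both error probabilities $O(n^{-1/7})$, uniformly over $\mathcal F$, against the alternative*
$$\Delta\ge c_2\Big(r_n+(\ln n/n)^{(1+\alpha)/(d+2)}\Big).$$
*If $D$ is known and one takes $q^\pm=D^\pm$, the same holds against $\Delta\ge c_2r_n$.*

*Proof.* The Poisson number exceeds $2n$ with exponentially small probability, so we ignore this truncation.

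Let $g$ on $\mathbb R^k$ satisfy $\int|g(x+v)-g(x)|\,dx=O(\|v\|^\gamma)$, and let $g_r$ be its cell average on a cubic grid of side $r$. Then
$$\int|g-g_r|\le r^{-k}\int_{[-r,r]^k}\int|g(x+v)-g(x)|\,dx\,dv=O(r^\gamma).\tag{20}$$
By (2) and (5), this applies to $f$ and to $a_\pm$. Hence
$$\Delta\le\sum_Q\min\Big(\int_Qa_+,\int_Qa_-\Big)\le\Delta+O(h^\gamma).\tag{21}$$

*The confidence bounds.* Let $E$ be the event that $|\bar Y_A-D|\le\delta$ on every nonempty cube $A$, and that $N_A\ge n\mu(A)/2$ whenever $n\mu(A)\ge32\ln n$. By (2) and the inequalities of Hoeffding and Chernoff, $\mathbb P\{E\}=1-O(n^{-3})$. From now on we condition on the first $n$ observations and assume $E$. Then $q^\pm\le D^\pm$ everywhere, and $q^\pm\ge D^\pm/2$ where $|D|\ge4\delta$. We bound
$$\zeta=\int_{\{|D|<4\delta\}}|D|\,d\mu .$$

Put $\phi_A=\mu(A)/b^d$. On a cube $A$ of positive mass, $\min(1,4\delta)=O(b+b\phi_A^{-1/2})$. By (3), the cubes with $\phi_A>f_{\min}/2$ contribute $O(b^{1+\alpha})$ to $\zeta$. For $0<\phi\le f_{\min}/2$ we have
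$$\sum_{A:\,\phi_A\le\phi}\mu(A)=O\big(\min(\phi,\,b^\gamma\phi^{\gamma/d})\big).\tag{22}$$
The first bound holds because there are $b^{-d}$ cubes. For the second, take $r=b/\lfloor(f_{\min}/(2\phi))^{1/d}\rfloor$. On the cubes in the sum $f_r\le f_{\min}/2$, so (4) gives $f\le2|f-f_r|$ there. Now apply (20).

Multiply (22) by $b\phi^{-1/2}$ and sum over $\phi=2^{-j}f_{\min}$, $j\ge1$. Since $\gamma/d<1/2$, we get two geometric series, which meet at $\phi=b^{\gamma d/(d-\gamma)}$. Thus
$$\zeta=O\big(b^{1+\alpha}+b^{1+\gamma d/(2(d-\gamma))}\big).$$
The second term is $o(r_n)$, because
$$\Big(\frac1\gamma+\frac d{2(d-\gamma)}\Big)(m+\gamma)>d+2 .$$
Indeed, $(m+\gamma)/\gamma\ge m(2-\gamma)+1\ge d+2-2\gamma$, while
$$\frac{d(m+\gamma)}{d-\gamma}>(m+\gamma)\Big(1+\frac\gamma d\Big)\ge2+\gamma+\gamma^2\ge4\gamma .$$
Consequently
$$\zeta=O(b^{1+\alpha})+o(r_n).\tag{23}$$

Put $u_Q^\pm=\int_{Q\times[0,1]}q^\pm\,d\mu$ and $U=\sum_Qu_Q^+u_Q^-/(u_Q^++u_Q^-)$, with $0/0=0$. Each term of $U$ lies between $\min(u_Q^+,u_Q^-)/2$ and $\min(u_Q^+,u_Q^-)$. By (21),
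$$(\Delta-\zeta)/4\le U\le\Delta+O(r_n).\tag{24}$$
For $q^\pm=D^\pm$ this holds with $\zeta=0$.

*The expectation.* The $N_Q^\pm$ are independent Poisson variables with means $nu_Q^\pm$. Consider independent Poisson variables $N^\pm$ with means $x,y$, where $t=x+y>0$. Given $N^++N^-=l$, the mean of $N^+N^-$ is $l(l-1)xy/t^2$. Therefore
$$\mathbb E\psi(N^+,N^-)=\frac{xy}t\big(1-e^{-t}P(t)\big).$$
We have $|\mathcal T_K(1-t/K)|\le\max(1,(2t/K)^K)\le e^t$, so $|e^{-t}P(t)|\le2/(Kt)$. Hence $|\mathbb E\psi-xy/t|\le1/(2K)$, and
$$|\mathbb ET_n-U|\le\frac1{2Knh^m}=O(r_n).\tag{25}$$

*The variance.* The coefficients of the polynomial $\mathcal T_K(1-x)$ alternate in sign, so their absolute values add up to $\mathcal T_K(2)\le4^K$. Since $j!\le K^j$ for $j<K$, this gives $|p_j|\le4^K$.

Increasing $i$ or $j$ by one changes $ij/(i+j-1)$ by at most one. The correction term in $\psi$ is bounded by $K4^K$. Thus $\psi$ is Lipschitz in each argument with constant $\kappa=1+2K4^K=O(n^{1/12})$. Comparison with an independent copy gives $\operatorname{Var}\psi(N^+,N^-)\le2\kappa^2t$. Therefore
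$$\operatorname{Var}T_n\le2\kappa^2/n=O(n^{-5/6}).$$

Since $r_n\ge(n\ln n)^{-1/3}$, Chebyshev's inequality gives $\mathbb P\{|T_n-\mathbb ET_n|>r_n\}=O(n^{-1/7})$. The theorem follows from (23)–(25) by choosing first $c_1$ and then $c_2$ large enough. □

**Corollary 1.** *Let $d\ge3$. The separation rate over $\mathcal F_0$ is $r_n$. If*
$$\frac\gamma{d-1+\gamma}<\frac{1+\alpha}{d+2},\tag{26}$$
*then the separation rate over $\mathcal F$ is also $r_n$, and $R_n(a_n,\mathcal F)\to1$. If (26) fails, then $R_n(a_n,\mathcal F)\to0$.*

*Proof.* Combine Theorems 2 and 4. Under (26), both $a_n$ and $(\ln n/n)^{(1+\alpha)/(d+2)}$ are $o(r_n)$. Otherwise the separation in Theorem 4 is $o(a_n)$. □

For densities of bounded variation, (26) reads $\alpha>2/d$. Beyond this value, neither a larger margin exponent nor full knowledge of $D$ improves the rate $(n\ln n)^{-1/d}$.

The variation condition also restores strong consistency for $d\ge3$. Apply the test of Theorem 4 only at $n=2^j$, and keep its decision in between. The error probabilities are summable over $j$. So for every distribution in $\mathcal F$, the test makes only finitely many errors a.s.

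We have not determined the exact rate over $\mathcal F_0\cap\{f\le8\}$. Theorems 3 and 4 place it between $n^{-\gamma/(d-1)}$ and $r_n$. The supports used in Theorems 2 and 3 need not satisfy (7), and the rate under that additional condition also remains open.
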